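# The velocity of a one-layer penalty neural network with lower-$C^1$ constraints: a threshold at dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity of the exact penalty network of Li, Yan and Wang is studied for a $C^1$ objective and lower-$C^1$ constraints, a class containing all $C^1$ and all finite convex functions. No constraint qualification is imposed. It is proved that every state has a right-continuous right derivative, and that this derivative tends to zero along every bounded state on $[0,\infty)$. The speed has a left limit whenever the generalized gradient of the penalty function at the current point is semialgebraic or has dimension at most three. The number three is sharp: in every dimension $n\ge4$, there is a problem with one nonsmooth convex constraint for which a state reaches the feasible region with no limiting speed. The same threshold governs a uniform bound on speed overshoot under convex constraints, even $C^1$ ones.

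**Keywords:** Nonconvex optimization; Exact penalty function; Recurrent neural network; Subgradient flow; Sard's theorem

## 1. Introduction

The subject of this paper is the motion of a neural network that solves

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$

where $x\in\mathbb R^n$ and the data may be nonconvex. Let $\mathcal F$ be the feasible region. For $C^1$ data and $\sigma>0$, Li, Yan, and Wang (2015) proposed the network

$$\dot x\in-\partial E_\sigma(x),\qquad E_\sigma=f+\frac1\sigma V,\qquad V=\sum_{i=1}^m\max\{0,g_i\}, \tag{2}$$

where $\partial$ is Clarke's generalized gradient. Related networks with nonsmooth constraints were developed by Forti, Nistri, and Quincampoix (2004) and Bian and Xue (2009).

The analysis of such networks mainly concerns where a state goes and when it reaches $\mathcal F$. About the velocity, Theorem 2(iii) of Li et al. (2015) asserts only that it *almost* converges to zero, which allows short bursts of high speed at arbitrarily late times. This raises the question whether the network can gain a definite amount of speed in an arbitrarily short time. In particular, does its velocity tend to zero, and does it arrive at $\mathcal F$ with a definite speed?

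For a convex energy, the right derivative of a state is right-continuous and its norm is nonincreasing (Brézis, 1973). The theory of these flows was extended to primal lower nice functions (Marcellin & Thibault, 2006). For such functions bounded below, Lewis and Tian (2022, Theorem 6.2) showed that the velocity of a bounded trajectory essentially converges to zero, and deduced finite-time identification of active manifolds. Among locally Lipschitz functions, however, this hypothesis amounts to local weak convexity, which $C^1$ data need not satisfy. Even uniqueness of states fails, as $f(x)=-|x|^{3/2}$ shows, so the usual comparison of a state with its time shifts is unavailable.

Here $f$ is $C^1$ and the $g_i$ are lower-$C^1$. Four results are obtained.

1. Every state has a right derivative at every time, and this derivative is right-continuous.
2. Along a bounded state on $[0,\infty)$, it tends to zero with no exceptional set of times.
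3. The speed has a left limit wherever $\partial E_\sigma$ is semialgebraic or at most three-dimensional. If all $g_i$ are $C^1$, the velocity itself has left limits. For every $n\ge4$, one nonsmooth convex constraint can destroy the left limit of the speed.
4. For convex constraints and a Lipschitz objective, the speed can grow by at most a factor arbitrarily close to one, up to an additive term independent of $\sigma$ and of the constraints, if and only if $n\le3$.

Section 2 collects the background. Section 3 relates a gain of speed to a geometric configuration of velocities. Section 4 applies this relation to the network, Section 5 constructs the counterexamples, and Section 6 gives conclusions.

## 2. Preliminaries

The generalized gradient of a locally Lipschitz function has nonempty compact convex values, is locally bounded, and has a closed graph (Clarke, 1983).

**Definition 1.** A locally Lipschitz function $g$ is *lower-$C^1$* if, for each compact set $K$ and each $\varepsilon>0$, there is $\delta>0$ such that

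$$g(y)\ge g(x)+\langle\xi,y-x\rangle-\varepsilon\|y-x\| \tag{3}$$

whenever $x,y\in K$, $\|y-x\|\le\delta$ and $\xi\in\partial g(x)$.

Equivalently, $g$ is locally the maximum of a compact family of $C^1$ functions (Daniilidis & Georgiev, 2004; Spingarn, 1981). All $C^1$ functions and all finite convex functions satisfy (3). Throughout, $f$ is $C^1$ and each $g_i$ is lower-$C^1$.

**Proposition 1.** *$E_\sigma$ is lower-$C^1$, and each element of $\partial E_\sigma(x)$ has the form*

$$\nabla f(x)+\sum_i\lambda_i\xi_i,\qquad \xi_i\in\partial g_i(x),\quad 0\le\lambda_i\le\frac1\sigma,\quad \lambda_ig_i(x)=\frac1\sigma\max\{0,g_i(x)\}. \tag{4}$$

**Proof.** Clarke's sum and maximum rules give (4). Since $\sigma^{-1}\max\{0,g_i(y)\}\ge\lambda_ig_i(y)$, inequality (3) for $E_\sigma$ follows by combining the inequalities for $f$ and the $g_i$. □

**Definition 2.** A *state* is a locally absolutely continuous curve $x:[0,T)\to\mathbb R^n$, $T\le\infty$, satisfying (2) almost everywhere. Put $e(t)=E_\sigma(x(t))$, and let $\nu(t)$ be the element of least norm in $\partial E_\sigma(x(t))$. The *speed* is $\|\nu(t)\|$. A time $t>0$ is *regular* if $x$ and $e$ are differentiable at $t$ and (2) holds there.

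Both $x$ and $e$ are locally Lipschitz, so almost every time is regular. The speed is lower semicontinuous by the closed graph property.

**Proposition 2.** *At every regular time, $\dot x=-\nu$ and $\dot e=-\|\dot x\|^2$.*

**Proof.** Apply (3) at $x(t)$ with $y=x(t\pm\tau)$ and let $\tau\downarrow0$. This gives $\dot e=\langle\xi,\dot x\rangle$ for all $\xi\in\partial E_\sigma(x(t))$. The choice $\xi=-\dot x$ gives the second identity. Hence $\langle\xi,-\dot x\rangle=\|\dot x\|^2$ for all such $\xi$, so $-\dot x$ has least norm. □

**Proposition 3** (Whitney, 1934, 1935).

(a) *Let $\Gamma\subset\mathbb R^n$ be compact and $G:\Gamma\to\mathbb R^n$ continuous. Suppose that $\langle G(x),y-x\rangle=o(\|y-x\|)$ uniformly for $x,y\in\Gamma$. Then some $f\in C^1(\mathbb R^n)$ satisfies $f=0$ and $\nabla f=G$ on $\Gamma$.*

(b) *There is a $C^2$ function on $\mathbb R^3$ that is not constant on an arc consisting of its critical points.*

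In contrast with (b), the plane has the following Sard property (cf. Bates, 1993). A proof is included for convenience.

**Proposition 4.** *Let $Z\subset\mathbb R^2$ be bounded, and let $\psi:Z\to\mathbb R$ satisfy $|\psi(y)-\psi(z)|\le M\|y-z\|^2$. Then $\psi(Z)$ has measure zero.*

**Proof.** Let $c\le2M$ be the supremum, over closed squares $Q$, of the outer measure of $\psi(Z\cap Q)$ divided by the area of $Q$. Divide a square $Q$ of side $l$ into $j^2$ equal squares. If one of them misses $Z$, the ratio for $Q$ is at most $(1-j^{-2})c$. Otherwise, any two points of $Z\cap Q$ are joined by a chain in $Z$ with at most $2j$ steps of length at most $\sqrt5\,l/j$, and the ratio is at most $10M/j$. Thus $c\le\max\{(1-j^{-2})c,\,10M/j\}$ for every $j$, which forces $c=0$. □

## 3. Scaled energy function

This section shows that a sudden gain of speed produces a special set of vectors, and then determines when such a set cannot exist.

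Let $x$ and $e$ be Lipschitz on $[s,t]$. Suppose that on a set $R\subset[s,t]$ of full measure they are differentiable and $\dot e=-\|\dot x\|^2$. Call $\tau\in(0,t-s]$ regular if $t-\tau\in R$, and put

$$q(\tau)=\frac{x(t-\tau)-x(t)}\tau,\qquad a(\tau)=\frac{e(t-\tau)-e(t)}\tau,\qquad W=2a-\|q\|^2.$$

For regular $\tau$, also put $p(\tau)=-\dot x(t-\tau)$ and $d=\langle p,q\rangle-a$. Since $\tau q'=p-q$ and $\tau a'=\|p\|^2-a$,

$$\frac\tau2W'=\|p-q\|^2+d,\qquad W=\|p\|^2-\|p-q\|^2-2d. \tag{5}$$

The function $W$ is an analogue of the scaled energy of Weiss (1999). It is locally Lipschitz on $(0,t-s]$, so its values at nonregular $\tau$ form a null set.

**Definition 3.** The curve $x$, together with $e$ and $R$, is an *$\varepsilon$-descent curve* if $s,t\in R$ and

$$e(r')\ge e(r)-\langle\dot x(r),x(r')-x(r)\rangle-\varepsilon\|x(r')-x(r)\|,\qquad r\in R,\ r'\in[s,t]. \tag{6}$$

**Definition 4.** A compact set $A\subset\mathbb R^n$ is *self-supporting* if $\langle\xi,p\rangle\le\|p\|^2$ for all $\xi,p\in A$. Its set of norms is $\Sigma(A)=\{\|p\|:p\in A\}$.

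**Lemma 1.** *Let $x_k$ be $\varepsilon_k$-descent curves on $[s_k,t_k]$, with sets $R_k$. Suppose that $\varepsilon_k\to0$ and*

$$\|\dot x_k(s_k)\|\to\alpha,\qquad\|\dot x_k(t_k)\|\to\beta,\qquad\alpha<\beta<\infty.$$

*Then there is a self-supporting set $A$ with $\Sigma(A)=[\alpha,\beta]$. Each point of $A$ is a cluster point of a sequence $-\dot x_k(r_k)$ with $r_k\in R_k$.*

**Proof.** First consider one curve and omit $k$. Taking $r'=t$ in (6) gives $d\ge-\varepsilon\|q\|$. Hence

$$W\le2\|q\|(\|p\|+\varepsilon)-\|q\|^2\le(\|p\|+\varepsilon)^2.$$

In particular, $W(t-s)\le(\|\dot x(s)\|+\varepsilon)^2$, whereas $W(0+)=\|\dot x(t)\|^2$.

For $\|\dot x(s)\|+\varepsilon<v<\|\dot x(t)\|$, let $\tau_v$ be the least solution of $W(\tau)=v^2$. It decreases strictly with $v$. For almost every $v$ it is regular, and then $W'(\tau_v)\le0$. Use a subscript $v$ for values at such a $\tau_v$. By (5),

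$$\|p_v-q_v\|^2\le-d_v,\qquad v^2\ge\|p_v\|^2+\|p_v-q_v\|^2.$$

Therefore $\|q_v\|\le2v$, and

$$\|p_v-q_v\|^2\le-d_v\le2\varepsilon v,\qquad 0\le v^2-\|p_v\|^2\le4\varepsilon v. \tag{7}$$

For two such levels $v<w$, take $r=t-\tau_w$ and $r'=t-\tau_v$ in (6). This yields

$$\tau_v\langle p_w,q_v\rangle\le\tau_va_v+\tau_wd_w+\varepsilon(\tau_v\|q_v\|+\tau_w\|q_w\|).$$

Since $d_w\le0$ and $\tau_w<\tau_v$,

$$\langle p_w,q_v\rangle\le a_v+4\varepsilon w. \tag{8}$$

Now choose a countable dense set $D\subset(\alpha,\beta)$ avoiding the exceptional levels of all the curves. Each $v\in D$ is admissible for all large $k$. By (7) and a diagonal argument, there is a subsequence along which, for each $v\in D$, both $p_v$ and $q_v$ converge to a vector $P_v$ of norm $v$, and $a_v\to v^2$.

By (8), $\langle P_w,P_v\rangle\le v^2$ for $v<w$. For $w\le v$, this follows from the Cauchy–Schwarz inequality. Take $A$ to be the closure of $\{P_v:v\in D\}$. The last assertion holds because the set of cluster points in question is closed. □

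The next lemma gives two obstructions. The second is closely related to the theorem that distance functions in $\mathbb R^3$ have null sets of critical values, which fails in $\mathbb R^4$ (Ferry, 1976; Fu, 1985).

**Lemma 2.** *Let $A$ be a self-supporting subset of an affine subspace $L\subseteq\mathbb R^n$, and let $\delta=\operatorname{dist}(0,L)$.*

(i) *$\Sigma(A)$ contains no interval $(\delta,\beta)$ with $\beta>\delta$.*

(ii) *If $\dim L\le3$, then $\Sigma(A)$ has measure zero.*

**Proof.** Let $p_0$ be the point of $L$ nearest the origin. Since $p_0\perp L-p_0$, the set $A-p_0$ is self-supporting, and $\|p\|=(\delta^2+\|p-p_0\|^2)^{1/2}$ on $L$. It therefore suffices to treat $p_0=0$. For nonzero $z,z'\in A$ with directions $u=z/\|z\|$ and $u'=z'/\|z'\|$,

$$\langle u,u'\rangle\le\|z\|/\|z'\|. \tag{9}$$

(i) Otherwise $A$ contains vectors of norm $2^{-j}$ for all large $j$. By (9), their directions have mutual distances at least one. This contradicts compactness of the unit sphere.

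(ii) Let $M=\max\Sigma(A)$. By (9) and symmetry,

$$\big|\|z'\|-\|z\|\big|\le\frac M2\|u-u'\|^2.$$

Thus $\|z\|$ is a function of $u$, defined on a subset of a two-dimensional sphere. Parametrize each closed hemisphere by a Lipschitz map from a disc and apply Proposition 4. □

The first obstruction will be used in the following form.

**Lemma 3.** *Let $s_k<t_k$ be regular times of a state such that $t_k-s_k\to0$ and the sets $x([s_k,t_k])$ lie in one compact set. If*

$$\nu(s_k)\to p_0,\qquad\sup_{r\in[s_k,t_k]\text{ regular}}|\langle\nu(r)-p_0,p_0\rangle|\to0,$$

*then $\nu(t_k)\to p_0$.*

**Proof.** The pieces have a common Lipschitz constant, so their diameters tend to zero. By Propositions 1 and 2, they are $\varepsilon_k$-descent curves with $\varepsilon_k\to0$.

Let $L=\{p:\langle p-p_0,p_0\rangle=0\}$, which is all of $\mathbb R^n$ if $p_0=0$. Its unique point nearest the origin is $p_0$. If a subsequence of $\nu(t_k)$ tends to $p_1\ne p_0$, then $p_1\in L$ and $\|p_1\|>\|p_0\|$. Lemma 1 gives a self-supporting set $A\subset L$ with $\Sigma(A)=[\|p_0\|,\|p_1\|]$, contrary to Lemma 2(i). □

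## 4. Model analysis

The first theorem describes the motion immediately after an arbitrary time.

**Theorem 1.** *Every state of (2) has right derivative $-\nu(t)$ at every $t\in[0,T)$, and $\nu$ is right-continuous. Outside a countable set of times, $\nu$ is continuous and $x$ is differentiable.*

**Proof.** Fix $t_0$, and put $C=\partial E_\sigma(x(t_0))$ and $p_0=\nu(t_0)$. All cluster points of $\nu(t)$ as $t\downarrow t_0$ lie in $C$. Since $p_0$ has least norm in $C$,

$$\langle\nu(t)-p_0,p_0\rangle\ge-o(1). \tag{10}$$

By Proposition 2 and (3) at $x(t_0)$,

$$\int_{t_0}^t\|\nu\|^2\le\int_{t_0}^t\langle\nu,p_0\rangle+o(t-t_0).$$

Together with (10), this gives

$$\int_{t_0}^t\|\nu-p_0\|^2=o(t-t_0). \tag{11}$$

Hence the right derivative at $t_0$ is $-p_0$. Adding the instances of (3) at $x(t)$ and $x(t_0)$ gives

$$\langle\nu(t)-p_0,x(t)-x(t_0)\rangle\ge-o(t-t_0).$$

Dividing by $t-t_0$ and using (10), we obtain $\langle\nu(t)-p_0,p_0\rangle\to0$.

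Let $t_k\downarrow t_0$ be regular. By (11), there are regular $s_k\in(t_0,t_k)$ with $\nu(s_k)\to p_0$. Lemma 3 gives $\nu(t_k)\to p_0$. Since regular times are dense and the speed is lower semicontinuous, $\limsup_{t\downarrow t_0}\|\nu(t)\|\le\|p_0\|$ over all times. The only possible cluster point in $C$ is therefore $p_0$.

Finally, for each $j$, the times at which $\nu$ has oscillation at least $1/j$ are isolated from the right, and hence countable. Wherever $\nu$ is continuous, $x(t)=x(0)-\int_0^t\nu$ is differentiable. □

The next theorem removes the word "almost" from Theorem 2(iii) of Li et al. (2015).

**Theorem 2.** *If $x$ is a bounded state of (2) on $[0,\infty)$, then $\nu(t)\to0$ as $t\to\infty$.*

**Proof.** By Proposition 2, $\int_0^\infty\|\nu\|^2<\infty$. Let $t_k\to\infty$ be regular. Choose positive $\delta_k\to0$ such that $\delta_k^{-1}\int_{t_k-1}^\infty\|\nu\|^2\to0$. Then there are regular $s_k\in(t_k-\delta_k,t_k)$ with $\nu(s_k)\to0$. Lemma 3 with $p_0=0$ gives $\nu(t_k)\to0$. Right-continuity extends the conclusion to all times. □

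A *KKT multiplier* at $\bar x\in\mathcal F$ is a vector $\lambda\ge0$ with $\lambda_ig_i(\bar x)=0$ for all $i$ and $0\in\nabla f(\bar x)+\sum_i\lambda_i\partial g_i(\bar x)$. Theorem 2 yields finite-time identification of constraints.

**Corollary 1.** *Let $x$ be a bounded state on $[0,\infty)$ whose cluster points are feasible. Let $\Lambda$ be the set of all KKT multipliers at these points, and fix $i$.*

(a) *If $\lambda_i<1/\sigma$ for all $\lambda\in\Lambda$, then $g_i(x(t))\le0$ for all large $t$.*

(b) *If $\lambda_i>0$ for all $\lambda\in\Lambda$, then $g_i(x(t))\ge0$ for all large $t$.*

**Proof.** Suppose that $g_i(x(t_k))>0$ with $t_k\to\infty$. Write $\nu(t_k)$ in the form (4), where necessarily $\lambda_i=1/\sigma$. Pass to a subsequence along which the points, coefficients and subgradients converge. By Theorem 2, the limiting coefficients form an element of $\Lambda$ with $\lambda_i=1/\sigma$. This proves (a). If instead $g_i(x(t_k))<0$, the same argument gives $\lambda_i=0$ and proves (b). □

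We now turn to the motion immediately before a given time. For a compact convex set $C$, define

$$h_C(q)=\max_{\xi\in C}\langle\xi,q\rangle,\qquad\mathcal P(C)=\{p\in C:h_C(p)=\|p\|^2\}.$$

The set $\mathcal P(C)$ is self-supporting. Its nonzero elements are nonlinear eigenvectors of $h_C$, of the kind that describe extinction in one-homogeneous convex flows (Bungert, Burger, Chambolle, & Novaga, 2021). The hypothesis below plays the role of the Sard condition familiar from stochastic approximation (Benaïm, 1999).

**Theorem 3.** *Let $x$ be a state of (2), let $0<t_0<T$, and put $C=\partial E_\sigma(x(t_0))$. Suppose that $\Sigma(\mathcal P(C))$ has empty interior. Then the cluster points of $\nu(t)$ as $t\uparrow t_0$ form a connected subset of $\mathcal P(C)$ on which the norm is constant. In particular, the speed has a left limit at $t_0$, which is at least $\|\nu(t_0)\|$.*

**Proof.** Use $p,q,a,d,W$ from Section 3 with $t=t_0$. All are bounded near $\tau=0$. As regular $\tau\downarrow0$,

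$$a\le\langle p,q\rangle+o(1)\le h_C(q)+o(1)\le a+o(1). \tag{12}$$

The first inequality is (3) at $x(t_0-\tau)$, the second uses $\operatorname{dist}(p,C)\to0$, and the third is (3) at $x(t_0)$. In particular, $d\to0$. It also follows from (12) that, along any regular sequence $\tau\to0$,

$$p\to p_0,\quad q\to p_0\qquad\Longrightarrow\qquad p_0\in\mathcal P(C),\quad W\to\|p_0\|^2. \tag{13}$$

First we show that $W$ converges as $\tau\downarrow0$. Otherwise, take a level $c$ strictly between its lower and upper limits that is attained only at regular $\tau$. There are arbitrarily small $\tau'<\tau''$ with $W(\tau')>c>W(\tau'')$. At the first point after $\tau'$ where $W=c$, we have $W'\le0$, so $\|p-q\|^2\le-d$ by (5). Passing to a subsequence and using (13) gives $c=\|p_0\|^2$ for some $p_0\in\mathcal P(C)$. This holds for almost every $c$ in an interval. The compact set $\Sigma(\mathcal P(C))$ therefore contains an interval, a contradiction.

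Let $c_0=\lim_{\tau\downarrow0}W$. Integrating (5) gives

$$\int_\tau^{2\tau}\|p(\rho)-q(\rho)\|^2\,\frac{d\rho}\rho\to0. \tag{14}$$

Since $\rho q'=p-q$, the oscillation of $q$ on $[\tau,2\tau]$ tends to zero.

Let $\tau_k\to0$ be any regular sequence along which $q(\tau_k)$ converges, say to $p_0$. By (14), there are regular $\rho_k\in(\tau_k,2\tau_k)$ with $p(\rho_k)\to p_0$. By (13), $p_0\in\mathcal P(C)$ and $\|p_0\|^2=c_0$. Moreover, (12) gives

$$\langle p(\rho),p_0\rangle\to h_C(p_0)=\|p_0\|^2$$

uniformly for regular $\rho\in[\tau_k,\rho_k]$. Lemma 3, applied on $[t_0-\rho_k,t_0-\tau_k]$, yields $p(\tau_k)\to p_0$.

Consequently $\nu(t_0-\tau)-q(\tau)\to0$, first for regular $\tau$ and then, by Theorem 1, for all $\tau$. The cluster set of the bounded continuous curve $q$ is connected, and we have shown that it consists of points of $\mathcal P(C)$ of norm $\sqrt{c_0}$. Since these points lie in $C$, $\sqrt{c_0}\ge\|\nu(t_0)\|$. □

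**Corollary 2.** *The conclusions of Theorem 3 hold in each of the following cases:*

(a) *$\dim C\le3$, and in particular whenever $n\le3$;*

(b) *$C$ is semialgebraic;*

(c) *all $g_i$ are $C^1$. In this case $\nu$ itself has a left limit at $t_0$.*

**Proof.** (a) Apply Lemma 2(ii) to $\mathcal P(C)$.

(b) For $p,p'\in\mathcal P(C)$, self-support gives $\big|\|p\|^2-\|p'\|^2\big|\le\|p-p'\|^2$. Thus the norm is constant on every connected $C^1$ submanifold contained in $\mathcal P(C)$. Being semialgebraic, $\mathcal P(C)$ is a finite union of such submanifolds. Hence $\Sigma(\mathcal P(C))$ is finite.

(c) Here the sum and maximum rules hold with equality, so $C$ is the polytope described by (4). Each $p\in\mathcal P(C)$ is the point of least norm in the face $\{\xi\in C:\langle\xi,p\rangle=\|p\|^2\}$. Thus $\mathcal P(C)$ is finite, and its nonempty connected subsets are points. □

For small $\sigma$, speeds outside $\mathcal F$ are typically of order $1/\sigma$. The next theorem shows that, for convex constraints and $n\le3$, the objective cannot produce an increase of that order.

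**Theorem 4.** *Let $n\le3$. For each $\kappa>1$ there is a constant $K$, depending only on $\kappa$, with the following property. If all $g_i$ are convex and $\|\nabla f\|\le L_f$ on $\mathbb R^n$, then every state of (2), for every $\sigma>0$, satisfies*

$$\|\nu(t)\|\le\kappa\|\nu(s)\|+KL_f,\qquad 0\le s<t<T. \tag{15}$$

**Proof.** Since $V$ is convex, $E_\sigma$ satisfies (3) globally with $\varepsilon=2L_f$. Suppose that, for each positive integer $k$, some state violates (15) with $K=k$. By Theorem 1, the two times $s_k<t_k$ may be taken regular. Let $b_k>0$ be the speed at $t_k$.

Dividing the state by $b_k$ and its energy by $b_k^2$ gives a $(2/k)$-descent curve. Its initial speed is less than $1/\kappa$, and its final speed is one. Along a subsequence, Lemma 1 gives a self-supporting set in $\mathbb R^3$ whose norms cover $[1/\kappa,1]$. This contradicts Lemma 2(ii). □

Both three-dimensional results are sharp.

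**Theorem 5.** *Let $n\ge4$.*

(i) *There are a $C^1$ objective, one convex constraint with a strictly feasible point, and a bounded state of (2) that first reaches $\mathcal F$ at a time $t_0>0$ at which its speed has no left limit.*

(ii) *For some $\kappa>1$, no constant $K$ makes (15) valid. This remains true for problems with one convex $C^1$ constraint that satisfy Assumptions 1–3 of Li et al. (2015).*

The two parts are proved in Examples 1 and 2 below.

**Remark 1.** The proofs of Theorems 1–3 use only that $E_\sigma$ is lower-$C^1$, so they apply to the subgradient flow of any such function on $\mathbb R^n$. Theorem 2 therefore extends the locally Lipschitz case of Lewis and Tian (2022, Theorem 6.2) from weakly convex to lower-$C^1$ functions. Their extended-valued case is not treated here. Feasibility of the cluster points is assumed in Corollary 1 because a nonconvex $V$ may have infeasible local minimizers.

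## 5. Counterexamples

Three exact constructions show the limits of the preceding results. In each, $m=1$ and $\sigma=1$.

**Example 1** (arrival with no limiting speed). Let $n\ge4$, let $S$ be the unit sphere of $\mathbb R^n$, and put $Y=\{y\in S:y_n\ge1/2\}$.

*The constraint.* Extend the function in Proposition 3(b) to $\mathbb R^{n-1}$ by adding unused variables. Normalize its values, cut it off away from the arc, and transfer it to the interior of $Y$ by a smooth chart. This gives $\psi\in C^2(S)$ and a continuous path $\zeta:[0,1]\to\operatorname{int}Y$ of critical points of $\psi$, with $\psi(\zeta(0))=0$ and $\psi(\zeta(1))=1$. For small $\eta>0$, define

$$N(x)=\|x\|\sqrt{1+\eta\psi(x/\|x\|)},\qquad N(0)=0.$$

The function $\|x\|^2\psi(x/\|x\|)$ is $C^1$ on $\mathbb R^n$ and has a bounded Hessian away from the origin. Hence $N^2$ is convex for small $\eta$. So is $N$, being the gauge of the convex body $\{N^2\le1\}$. Along the path,

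$$\nabla N(\zeta)=N(\zeta)\zeta,\qquad N(\zeta(0))=1,\qquad N(\zeta(1))=\kappa_0:=\sqrt{1+\eta}. \tag{16}$$

Take

$$g_1(x)=\max_{y\in Y}\langle\nabla N(y),x\rangle.$$

This convex function is at most $N$ and equals $N$ on the cone over $Y$. For small $\eta$, the last coordinate of $\nabla N$ is positive on $Y$, so $g_1(0,\dots,0,-1)<0$.

*The trajectory.* As in other counterexamples for gradient flows (e.g., Gruen, 2024), the curve is prescribed first and the function is fitted to it. Put

$$Z(\ell)=\zeta(\sin^2\sqrt\ell),\qquad U(\ell)=\int_\ell^{\ell+1}Z,\qquad u=U/\|U\|.$$

By uniform continuity of $\zeta$, the oscillation of $Z$ on $[\ell,\ell+1]$ tends to zero. Thus $u$ is defined and $C^1$ for large $\ell$, with $u-Z\to0$ and $u'\to0$.

For small $r_0>0$, define $c(0)=0$ and $c(r)=ru(\ell)$ for $0<r\le r_0$, where $\ell=\log(1/r)$. Then $c'(r)=u(\ell)-u'(\ell)$, and $c(r)$ lies in the interior of the cone over $Y$. Put

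$$w(r)=\frac{c'(r)}{\|c'(r)\|},\qquad\mu(r)=\langle\nabla N(c(r)),w(r)\rangle,\qquad G(r)=\mu(r)w(r)-\nabla N(c(r)).$$

The gradient $\nabla N$ is continuous on $S$ and homogeneous of degree zero. Hence (16) gives

$$\mu(r)=N(Z(\ell))+o(1),\qquad G(r)\to0\qquad(r\downarrow0). \tag{17}$$

Decrease $r_0$ so that $\mu$ and $\|c'\|$ are bounded above and away from zero, and set $G(0)=0$.

*The objective.* Since $G(\rho)\perp c'(\rho)$ and $G$ is uniformly continuous,

$$\langle G(r),c(r')-c(r)\rangle=\int_r^{r'}\langle G(r)-G(\rho),c'(\rho)\rangle\,d\rho=o(|r'-r|)$$

uniformly in $r,r'$. Also $|r'-r|\le\|c(r')-c(r)\|$, because $\|c(r)\|=r$. Proposition 3(a) gives $f\in C^1(\mathbb R^n)$ with $f(c(r))=0$ and $\nabla f(c(r))=G(r)$.

It follows that $\partial E_1(c(r))=\{\mu(r)w(r)\}$ for $r>0$. Solve $\dot r=-\mu(r)/\|c'(r)\|$ with $r(0)=r_0$. Then $x(t)=c(r(t))$ satisfies (2) and is infeasible until it reaches the origin at a finite time $t_0$. Since $0\in\partial E_1(0)$, it may be continued as a constant.

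By (16) and (17), both $1$ and $\kappa_0$ are cluster values of its speed as $t\uparrow t_0$. This proves Theorem 5(i). □

**Example 2** (overshoot with a $C^1$ constraint). Keep $N$, $f$ and $x$ from Example 1, and fix $\delta>0$. Let $\chi$ be smooth, compactly supported and equal to one near the origin. Since $f(0)=0$ and $\nabla f(0)=0$, the function $f_\delta=\chi(\cdot/\rho)f$ satisfies $\|\nabla f_\delta\|\le\delta$ everywhere when $\rho$ is small.

Choose $s<t<t_0$ such that $f_\delta=f$ near $x([s,t])$ and

$$\|\dot x(s)\|<1+\delta,\qquad\|\dot x(t)\|>\kappa_0-\delta.$$

Take $0<b<\min_{r\in[s,t]}N(x(r))$, and replace the constraint by

$$g_1=\begin{cases}N^2/(2b)-b/4,&N\le b,\\ N-3b/4,&N>b.\end{cases}$$

This function is convex and $C^1$. Its gradient is nonzero on its zero set, the feasible region is the convex body $\{N\le b/\sqrt2\}$, and $f_\delta+V$ is radially unbounded. Thus Assumptions 1–3 of Li et al. (2015) hold.

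Near $[s,t]$, the curve $x$ solves the new network with objective $f_\delta$. Inequality (15) would therefore give

$$\kappa_0-\delta\le\kappa(1+\delta)+K\delta.$$

For $1<\kappa<\kappa_0$ and any fixed $K$, this fails when $\delta$ is small. This proves Theorem 5(ii). □

**Example 3** (Clarke regularity is not enough). Let $n=1$, $f=0$ and $J_k=[2^{-k},2^{-k}+4^{-k}]$ for $k\ge1$. Choose a continuous $\rho:(0,\infty)\to(0,1]$ that equals one outside the $J_k$ and satisfies $\int_{J_k}1/\rho\ge1$. Put $g_1(x)=\int_0^{|x|}\rho$.

This function is $1$-Lipschitz, is $C^1$ away from zero, and satisfies $g_1(x)/|x|\to1$ as $x\to0$. It is therefore regular in Clarke's sense. The state starting at $1$ decreases to zero, spends at least one unit of time in each $J_k$, and has speed one between consecutive intervals. Hence "lower-$C^1$" cannot be replaced by "regular" in Theorem 2.

## 6. Conclusion

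For a $C^1$ objective and lower-$C^1$ constraints, the velocity of the exact penalty network is right-continuous and tends to zero along bounded states. Whether the speed has left limits depends on the geometry of the generalized gradient. It always does when that set is semialgebraic or at most three-dimensional, and it need not from dimension four on. An exact description of the convex sets that permit a failure of the left limit is not obtained here.

## References

Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, 117, 279–283.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII* (pp. 1–68). Springer.

Bian, W., & Xue, X. (2009). Subgradient-based neural networks for nonsmooth nonconvex optimization problems. *IEEE Transactions on Neural Networks*, 20, 1024–1038.

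Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bungert, L., Burger, M., Chambolle, A., & Novaga, M. (2021). Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. *Analysis & PDE*, 14, 823–860.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley.

Daniilidis, A., & Georgiev, P. (2004). Approximate convexity and submonotonicity. *Journal of Mathematical Analysis and Applications*, 291, 292–301.

Ferry, S. (1976). When ε-boundaries are manifolds. *Fundamenta Mathematicae*, 90, 199–210.

Forti, M., Nistri, P., & Quincampoix, M. (2004). Generalized neural network for nonsmooth nonlinear programming problems. *IEEE Transactions on Circuits and Systems I*, 51, 1741–1754.

Fu, J. H. G. (1985). Tubular neighborhoods in Euclidean spaces. *Duke Mathematical Journal*, 52, 1025–1046.

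Gruen, F. (2024). Non-sufficiency of smoothness in the gradient conjecture. arXiv:2408.10582.

Lewis, A. S., & Tian, T. (2022). Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868.

Li, G., Yan, Z., & Wang, J. (2015). A one-layer recurrent neural network for constrained nonconvex optimization. *Neural Networks*, 61, 10–21.

Marcellin, S., & Thibault, L. (2006). Evolution problems associated with primal lower nice functions. *Journal of Convex Analysis*, 13, 385–421.

Spingarn, J. E. (1981). Submonotone subdifferentials of Lipschitz functions. *Transactions of the American Mathematical Society*, 264, 77–89.

Weiss, G. S. (1999). A homogeneity improvement approach to the obstacle problem. *Inventiones Mathematicae*, 138, 23–50.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36, 63–89.

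Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1, 514–517.
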